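\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\numberwithin{equation}{section}

\begin{document}

\title{Time-consistent linear quadratic leader-follower games for mean-field
switching diffusions: the role of cycles in the Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a linear quadratic leader-follower game for conditional mean-field
switching diffusions, with nonnegative state weights and positive control weights, has a
\emph{time-consistent} equilibrium. We first allow time-dependent coefficients, let the controls
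act on the drift only, and take the coefficient of the state in the diffusion to be scalar.
All such games have a linear equilibrium \emph{if and only if} the state is one-dimensional or the
transition graph of the Markov chain has \emph{no cycle}. Given a cycle, a dimension $n\geq2$, and
uniform bounds on the other data (including positive lower bounds on the control weights, the
rates along the cycle, and the terminal weights in one of its regimes), a single pair of smooth
control matrices destroys the equilibrium for all these data at once. Started in that regime from
a nonzero state, the game then has no subgame perfect equilibrium with square-integrable controls,
even in nonlinear, history-dependent strategies. For constant coefficients, we show that linear
equilibria fail in a particular sixteen-regime game in dimension seven, and on an open set of scalar
games with mean-field terms and controlled diffusion.
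\end{abstract}

\section{Introduction}

Yong \cite{Yong} developed the open-loop theory of stochastic linear quadratic (LQ)
leader-follower games. Lv, Xiong, and Zhang \cite{LXZ} carried it over to
conditional mean-field switching diffusions, which describe large populations exposed to a common
Markov chain \cite{NYH,NNY}. Their equilibrium is a feedback of the state and of an adjoint process
that starts from zero and records the leader's earlier promises. A leader who could optimize again
would reset this process to zero. The equilibrium therefore relies on \emph{commitment},
a difficulty that goes back to Simaan and Cruz \cite{SC}. The importance of a feedback that uses only
the state and its conditional mean is stressed in \cite[Remark 3.2]{LXZ}.

Time-consistent, or feedback, Stackelberg equilibria are of this form \cite{BH,BCC}. In the LQ case
they are governed by coupled Riccati equations, and the question is whether these can be solved on
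the whole horizon. The closest work is that of L\"u, Ma, and Wang \cite{LMW}, who consider
neither switching nor mean-field terms. They prove global solvability in two scalar cases, and
when the follower has a full-rank control of the drift and no control of the diffusion. They
describe the general problem as largely open. When the controls act on the drift only, the equations
are also those of feedback Nash equilibria \cite{SH}. Sufficient conditions for their solvability in
deterministic games are given in \cite{PC,FJA}. For diffusions and switching diffusions, the papers
\cite{SY,WLXZ} characterize Nash equilibria through the solvability of such equations.

We show that the answer depends on the \emph{transition graph} of the chain. Throughout, state weights
are nonnegative, and each player pays a positive definite cost for his or her own control only.
\begin{itemize}
\item[(i)] Consider drift-controlled games with continuous coefficients and a scalar coefficient of
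the state in the diffusion. All of them have a linear equilibrium if and only if the dimension $n$
is one or the graph has no cycle (Theorem \ref{classification}). In particular, a two-state
chain that switches in both directions can destroy the equilibrium in the plane.
\item[(ii)] Given a cycle and $n\geq2$, one pair of smooth time-dependent control matrices works
for all choices of the other data within prescribed bounds, with positive definite terminal weights
in one regime of the cycle. From that regime and any nonzero state, it excludes all subgame perfect
equilibria with square-integrable controls, and not only the linear ones (Theorem \ref{main}).
\item[(iii)] Time dependence is not the cause. A particular game with constant coefficients,
sixteen regimes, $n=7$, and no Brownian noise has no linear equilibrium (Theorem \ref{constant}).
\item[(iv)] For $n=1$, constant coefficients, and controlled diffusion, a linear equilibrium always
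exists in the absence of mean-field terms. With them, it fails on an open set of data
(Theorem \ref{scalar}).
\end{itemize}
We know of no published result that links existence to the transition graph. The existence
half of (i) rests on an elementary determinant estimate for a single regime, for which we
claim no priority. The main contribution is the converse.

The mechanism is the following. In one regime, the players can greatly raise the cost
attached to one direction of the state, but only by lowering it in other directions. A cycle
stores the raised cost in the other regimes and later returns it. The operation can then be repeated
in every direction, faster and faster.

Section \ref{formulation} sets up the game and its Riccati equations. Sections \ref{nocycle} and
\ref{cycle} treat chains without and with cycles. Sections \ref{constsec} and \ref{scalarsec} deal with
constant coefficients, and Section \ref{conclusion} lists what remains open.

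\emph{Motivation: a pension fund with two accounts}. As a variant of the example in \cite{LXZ},
let $x(t)\in R^2$ be the deviations of two accounts from their targets. A member and a company make
adjustments $u_1$ and $u_2$, which take effect only while a two-state chain is in regime 1:
\[
dx(t)=1_{\{\alpha(t)=1\}}[b_1(t)u_1(t)+b_2(t)u_2(t)]dt,\qquad
J_k=\frac12E\Big[\int_0^Tu_k^2dt+|x(T)|^2\Big].
\]
The two parties want the same terminal outcome. An equilibrium with commitment always exists.
By Lemma \ref{logdet}, a time-consistent one exists if the path of $\alpha$ is known in advance.
Yet when the path is unknown and both transition rates are positive, there are smooth $b_1,b_2$
for which no time-consistent equilibrium exists.

\section{Problem formulation and preliminaries}\label{formulation}

Let $W$ be a one-dimensional Brownian motion, and let $\alpha$ be an independent Markov chain on a finite
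set $\mathcal M$ with generator $\Lambda=(\lambda_{ij})$. A \emph{cycle} is a list of distinct regimes
$i_0,\dots,i_{L-1}$, $L\geq2$, with positive rates along $i_0\to i_1\to\dots\to i_{L-1}\to i_0$.
We write $\wh\phi(t)=E[\phi(t)|\mathcal F_t^\alpha]$ for a process $\phi$, and
$(\Lambda P)(i)=\sum_j\lambda_{ij}P(j)$. Matrices carry the operator norm $|\cdot|$.

Player 1 is the follower, player 2 is the leader, and $k'$ is the opponent of $k$. Controls
$u_k$ are adapted, square-integrable, and $R^{m_k}$-valued, with $m_k\geq1$. The state $x\in R^n$ and the
costs are those of \cite{LXZ}, with coefficients evaluated at $(t,\alpha(t))$:
\begin{equation}\label{state}
dx=[Ax+\wh A\wh x+B_1u_1+B_2u_2]dt+[Cx+\wh C\wh x+D_1u_1+D_2u_2]dW,\quad x(0)=x_0,
\end{equation}
\begin{equation}\label{cost}
\begin{aligned}
J_k=\frac12E\Big[&\int_0^T\big(\langle Q_kx,x\rangle+\langle\wh Q_k\wh x,\wh x\rangle
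+\langle N_ku_k,u_k\rangle\big)dt\\
&+\langle G_kx(T),x(T)\rangle+\langle\wh G_k\wh x(T),\wh x(T)\rangle\Big].
\end{aligned}
\end{equation}
The first of the following assumptions is always in force.

(A1) The coefficients are continuous in $t$, and $Q_k,\wh Q_k,G_k,\wh G_k\geq0$, $N_k>0$.

(A2) $D_1=D_2=0$.

Put $\wt A=A+\wh A$, and define $\wt C,\wt Q_k,\wt G_k$ in the same way.
A \emph{linear feedback} is a rule $u_k=\Theta_k(x-\wh x)+\wt\Theta_k\wh x$ whose gains are bounded measurable
functions of $(t,i)$. With $B\Theta=B_1\Theta_1+B_2\Theta_2$, and similarly $D\Theta$, set
\begin{align*}
H_k(\Theta)&=P_k(A+B\Theta)+(A+B\Theta)^\top P_k+(C+D\Theta)^\top P_k(C+D\Theta)
+Q_k+\Theta_k^\top N_k\Theta_k,\\
\wt H_k(\wt\Theta)&=\wt P_k(\wt A+B\wt\Theta)+(\wt A+B\wt\Theta)^\top\wt P_k
+(\wt C+D\wt\Theta)^\top P_k(\wt C+D\wt\Theta)+\wt Q_k+\wt\Theta_k^\top N_k\wt\Theta_k,
\end{align*}
and consider the linear equations
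\begin{equation}\label{lyap}
-\dot P_k=H_k(\Theta)+\Lambda P_k,\quad -\dot{\wt P}_k=\wt H_k(\wt\Theta)+\Lambda\wt P_k,\quad
P_k(T)=G_k,\quad\wt P_k(T)=\wt G_k.
\end{equation}
Start the game at time $t$, in regime $i$, from a square-integrable $\xi$ independent of the future noise.
By \cite[Lemma 2.4]{LXZ}, $d\wh x=(\wt A+B\wt\Theta)\wh x\,dt$. Apply It\^o's formula to
$\langle P_k(x-\wh x),x-\wh x\rangle+\langle\wt P_k\wh x,\wh x\rangle$. The mixed terms have zero mean, so
\begin{equation}\label{value}
2J_k(t,\xi,i)=E\langle P_k(t,i)(\xi-E\xi),\xi-E\xi\rangle+\langle\wt P_k(t,i)E\xi,E\xi\rangle.
\end{equation}
In particular, $P_k,\wt P_k\geq0$.

Let $\wt N_1=N_1+D_1^\top P_1D_1$. In the order of symmetric matrices, $H_1$ and $\wt H_1$ are minimized
over the follower's gains by
\begin{equation}\label{reply}
\begin{aligned}
\mathcal R(\Theta_2)&=-\wt N_1^{-1}[B_1^\top P_1+D_1^\top P_1(C+D_2\Theta_2)],\\
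\wt{\mathcal R}(\wt\Theta_2)&=-\wt N_1^{-1}[B_1^\top\wt P_1+D_1^\top P_1(\wt C+D_2\wt\Theta_2)].
\end{aligned}
\end{equation}
For given gains of the leader, substituting \eqref{reply} in \eqref{lyap} gives the follower's Riccati
equations. By completion of squares, their solution lies between zero and the cost of $u_1=0$. Hence
it exists on $[0,T]$, and \eqref{reply} is the follower's unique optimal feedback.
The next definition adapts \cite[Definition 3.1]{LMW} to the present model.

\begin{definition}\label{deflin}
A linear feedback of the leader, together with the follower's optimal reply, is a \emph{linear equilibrium}
if, for almost every $t$, all $(\xi,i)$, and all constant gains $(\Theta^\circ,\wt\Theta^\circ)$,
\[
\liminf_{h\downarrow0}h^{-1}\big[J_2^h(t,\xi,i)-J_2(t,\xi,i)\big]\geq0 .
\]
Here $J_2^h$ is the leader's cost when she uses $(\Theta^\circ,\wt\Theta^\circ)$ on $[t,t+h)$, keeps her gains
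afterwards, and the follower replies optimally.
\end{definition}

The \emph{Riccati system} is \eqref{lyap} with the follower's gains given by \eqref{reply}, and with the
leader's gains chosen to minimize $H_2(\mathcal R(\Theta_2),\Theta_2)$ and
$\wt H_2(\wt{\mathcal R}(\wt\Theta_2),\wt\Theta_2)$. Both expressions are quadratic with leading coefficient
$N_2+\mathbb D^\top P_2\mathbb D>0$, where $\mathbb D=D_2-D_1\wt N_1^{-1}D_1^\top P_1D_2$. So all gains are smooth
functions of the unknowns near the nonnegative cone. The system has a unique maximal solution. This solution is
nonnegative by \eqref{value}, and it extends to $[0,T]$ unless it is unbounded.

\begin{lemma}\label{equiv}
A linear equilibrium exists if and only if the Riccati system has a solution on $[0,T]$.
It is then unique up to null sets of times.
\end{lemma}
\begin{proof}
The deviation in Definition \ref{deflin} does not change the solutions of \eqref{lyap} on $[t+h,T]$, and changes
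them by $O(h)$ on $[t,t+h]$. At a Lebesgue point $t$ of the leader's gains, therefore,
\[
h^{-1}[P_2^h(t,i)-P_2(t,i)]\longrightarrow
H_2(\mathcal R(\Theta^\circ),\Theta^\circ)-H_2(\mathcal R(\Theta_2),\Theta_2),
\]
and likewise for $\wt P_2$. Take $\xi$ centered, and then deterministic, in \eqref{value}. The equilibrium
condition says exactly that both limits are nonnegative for all constant gains. This is the rule
that defines the Riccati system.
\end{proof}

Under (A2), put $S_k=B_kN_k^{-1}B_k^\top$. We use backward time $s=T-t$, with a prime for $d/ds$, and call
each of $(P_1,P_2)$ and $(\wt P_1,\wt P_2)$ a \emph{pair}. Each pair $(X_1,X_2)$ satisfies, in each regime,
\begin{equation}\label{ric}
\begin{aligned}
X_k'&=F_k-X_kS_kX_k-X_kS_{k'}X_{k'}-X_{k'}S_{k'}X_k,\\
F_k(i)&=X_k(i)A_*+A_*^\top X_k(i)+\sum_{j\neq i}\lambda_{ij}X_k(j)+Q_{*k}.
\end{aligned}
\end{equation}
For the first pair, $A_*=A+\frac12\lambda_{ii}I$ and $Q_{*k}=Q_k+C^\top P_kC$. For the second,
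$A_*=\wt A+\frac12\lambda_{ii}I$ and $Q_{*k}=\wt Q_k+\wt C^\top P_k\wt C$. Let $\|P\|$ be the largest norm of
the matrices of both pairs in all regimes. Then $|F_k|\leq K_1(1+\|P\|)$, where $K_1$ does not depend on
$B_1,B_2$.

\begin{remark}
Under (A2), formula \eqref{reply} describes the best reply of either player. Linear equilibria are then exactly
the linear feedback Nash equilibria, whoever leads. Note also that the open-loop equilibrium of \cite{LXZ}
always exists under (A1). Indeed, the follower's response is continuous and affine in $u_2$, so the leader
minimizes a continuous, uniformly convex functional on a Hilbert space.
\end{remark}

When the players take turns, time consistency can be defined without restricting the strategies.
Assume (A2), and say that player $k$ \emph{can act} at time $t$ if $B_k(t,i)\neq0$ for some $i$.
Let $\mathcal U$ be the set of control pairs in which each control vanishes whenever its owner cannot act.

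\begin{definition}\label{defplan}
A \emph{plan} is a map $\Psi:[0,T]\times\mathcal U\to\mathcal U$ such that $\Psi(t,u)=u$ on $[0,t)$ and
$\Psi(t',\Psi(t,u))=\Psi(t,u)$ for $t\leq t'$. It is \emph{sequentially rational} if, whenever $k'$
cannot act on $[t,t')$,
\[
J_k(\Psi(t,u))\leq J_k(\Psi(t',v))\quad\text{for all $u,v\in\mathcal U$ that agree on }[0,t).
\]
\end{definition}

Thus $\Psi(t,u)$ is the play that follows the history $u|_{[0,t)}$. A subgame perfect equilibrium with
outcomes in $\mathcal U$ induces such a plan, however its strategies depend on the past.

\section{The problem without cycles}\label{nocycle}

\begin{lemma}\label{logdet}
Suppose that $X_1,X_2\geq0$ satisfy the first line of \eqref{ric} with $F_k=X_kA+A^\top X_k+Q_k$, where
$A$ and $Q_k,S_k\geq0$ are bounded measurable functions of time. Then
\[
\frac{d}{ds}\log\det(I+X_1+X_2)\leq2n|A|+\tr(Q_1+Q_2+S_1+S_2).
\]
\end{lemma}
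\begin{proof}
Let $X=X_1+X_2$ and $Y=(I+X)^{-1}$. The derivative equals $\tr(YX')$. The terms $F_1+F_2$ contribute at most
$2n|A|+\tr(Q_1+Q_2)$. The terms of $X'$ that contain $S_k$ are $X_kS_kX_k-XS_kX_k-X_kS_kX$. Since $YX=I-Y$,
they contribute
\[
\tr(YX_kS_kX_k)-2\tr(S_kX_k)+2\tr(YS_kX_k).
\]
From $(I-X_k)S_k(I-X_k)\geq0$ we get $2\tr(YS_kX_k)\leq\tr(YS_k)+\tr(YX_kS_kX_k)$. From $X_k\leq Y^{-1}$ we get
$X_kYX_k\leq X_k$. The contribution is therefore at most $\tr(YS_k)\leq\tr S_k$.
\end{proof}

\begin{theorem}\label{exist}
Under (A1) and (A2), a unique linear equilibrium exists in each of the following cases:
\begin{itemize}
\item[(a)] $n=1$;
\item[(b)] the chain has no cycle, and $C(t,i)=c(t,i)I$ with $c$ scalar;
\item[(c)] $S_1,S_2$ are continuously differentiable in $t$, and the matrix $(B_1,B_2)$ has rank $n$ for all $(t,i)$.
\end{itemize}
\end{theorem}
\begin{proof}
It suffices to bound the maximal solution. In case (a), the quadratic terms in \eqref{ric} are nonpositive,
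and Gronwall's inequality applies.

In case (b), order the regimes so that $\lambda_{ij}=0$ for $j>i$, and suppose that the matrices of the regimes
$j<i$ are bounded. Apply Lemma \ref{logdet} to $(P_1,P_2)$ in regime $i$, absorbing $c^2P_k$ in the drift and
$\sum_{j<i}\lambda_{ij}P_k(j)$ in $Q_k$. This bounds the first pair, and hence $\wt C^\top P_k\wt C$.
The lemma then bounds the second pair, and induction on $i$ finishes the case.

In case (c), define for each pair and regime
\[
a=\tr(S_1X_1+S_2X_2),\qquad b=\tr(S_2X_1+S_1X_2),
\]
and let $\mu$ be the largest of all the numbers $a$ and $2nb$. By the rank condition, $\|P\|\leq\mathrm{const}\cdot\mu$.
So $F_k$ and $S_k'$ contribute $O(1+\mu)$ to $a'$ and $b'$. The quadratic terms contribute
\[
-\sum_k\big[\tr(S_{k'}X_kS_kX_k)+2\tr(S_{k'}X_kS_{k'}X_{k'})\big]\leq0
\]
to $b'$. To $a'$ they contribute $-\sum_k\tr((S_kX_k)^2)-4\tr(S_1X_1S_2X_2)$. Split each factor in the last trace
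into two square roots. The Cauchy--Schwarz inequality gives
\[
|\tr(S_1X_1S_2X_2)|\leq\big[\tr(S_1X_1)\tr(S_2X_1)\tr(S_2X_2)\tr(S_1X_2)\big]^{1/2}\leq ab/4 .
\]
The contribution to $a'$ is thus at most $-a^2/(2n)+ab$, which is nonpositive when $a\geq2nb$.
Hence the upper Dini derivative of $\mu$ is $O(1+\mu)$, and $\mu$ is bounded.
\end{proof}

\section{The problem with a cycle}\label{cycle}

Fix $n\geq2$, $m_1,m_2$, $T$, $\mathcal M$, distinct regimes $i_0,\dots,i_{L-1}$ with $L\geq2$, and a number $K\geq2$.
Let $\mathcal D_K$ be the set of all choices of the data \emph{other than} $B_1,B_2$ such that:
\begin{itemize}
\item (A1) and (A2) hold, and $G_k(i_0)\geq K^{-1}I$ for $k=1,2$;
\item all coefficients, weights and rates, and also $N_k^{-1}$, have norm at most $K$;
\item the rates along $i_0\to\dots\to i_{L-1}\to i_0$ are at least $K^{-1}$.
\end{itemize}
All constants in this section are uniform over $\mathcal D_K$. We shall take $B_k(t,i)=0$ for $i\neq i_0$,
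and let one player act at a time.

\begin{lemma}\label{move}
Suppose that $S_{k'}=0$ and $X_k>0$ in \eqref{ric}. Then $Z=X_k^{-1}$ and $\Xi=ZX_{k'}Z$ satisfy
\begin{equation}\label{ZXi}
Z'=S_k-ZF_kZ,\qquad \Xi'=ZF_{k'}Z-ZF_k\Xi-\Xi F_kZ .
\end{equation}
\end{lemma}
\begin{proof}
We have $X_k'=F_k-X_kS_kX_k$ and $X_{k'}'=F_{k'}-X_{k'}S_kX_k-X_kS_kX_{k'}$. The first formula follows from
$Z'=-ZX_k'Z$. In the product rule for $\Xi'$, the four terms that contain $S_k$ cancel.
\end{proof}

If $F_1=F_2=0$, then $\Xi$ is conserved. With $\Sigma=\int S_k\,ds$, the pair is then mapped to
\begin{equation}\label{ideal}
X_k^+=(X_k^{-1}+\Sigma)^{-1},\qquad X_{k'}^+=X_k^+X_k^{-1}X_{k'}X_k^{-1}X_k^+ .
\end{equation}
We call this the \emph{ideal move} of player $k$ with strength $\Sigma$. The next lemma shows that two ideal
moves produce a cost of prescribed size and direction, almost independently of the starting pair.
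This is where $n\geq2$ is used.

\begin{lemma}\label{twomoves}
There is an integer $p$ with the following property for all large $r$. Let $\theta=r^{-p}$, let $v\neq w$ be
coordinate vectors, and put $b=w+\theta v$. Suppose that $r^{-1}I\leq X_1,X_2\leq rI$. Let player $k$, and then
player $k'$, make ideal moves with the strengths
\[
\Sigma_1=\theta^{-2}\sum_{e\neq v}\kappa_eee^\top,\qquad\Sigma_2=\theta^{-3}\kappa\,bb^\top .
\]
Here $e$ runs over the coordinate vectors, and $\kappa_e,\kappa\in[K^{-1},K]$. Then the resulting pair satisfies
\[
|X_k^{++}-\kappa_w^{-1}vv^\top|\leq r^{-1},\qquad|X_{k'}^{++}|\leq r^{-1}.
\]
\end{lemma}
\begin{proof}
Write $Y=X_k$ and $X=X_{k'}$. In this proof, $O^*(\theta^j)$ denotes a quantity bounded by $\theta^jr^{c}$ for large $r$,
where $c$ does not depend on $p$. Decompose vectors as $\xi=\xi_vv+\xi_\perp$.

Let $a=v^\top Y^{-1}v\in[r^{-1},r]$ and $g=(Y^{-1}v)_\perp$. Block inversion of $Y^{-1}+\Sigma_1$ gives
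\begin{equation}\label{block}
\langle Y^+\xi,\xi\rangle=\xi_v^2/a+\langle\Delta^{-1}\eta,\eta\rangle,\qquad\eta=\xi_\perp-\xi_vg/a .
\end{equation}
The Schur complement $\Delta$ acts on $v^\perp$ and satisfies $\Sigma_1\leq\Delta\leq\Sigma_1+rI$ there.
Hence $\Delta^{-1}=\Sigma_1^{-1}+O^*(\theta^4)$, and
\[
Y^+=vv^\top/a+O^*(\theta^2),\qquad Y^+b=\theta v/a+O^*(\theta^2).
\]
Next, $X^+=Y^+\Xi Y^+$ with $r^{-3}I\leq\Xi=Y^{-1}XY^{-1}\leq r^3I$. Put
$\gamma=v^\top\Xi v/a^2\in[r^{-5},r^5]$. Then
\[
X^+=\gamma vv^\top+O^*(\theta^2),\quad X^+b=\theta\gamma v+O^*(\theta^2),\quad
b^\top X^+b=\theta^2\gamma+O^*(\theta^3).
\]
For $p$ large, it follows that
\[
\ell:=\frac{X^+b}{\theta^3/\kappa+b^\top X^+b}=\theta^{-1}v+O^*(1).
\]
By the rank-one inversion formula, the second move gives
\[
X^{++}=X^+-X^+b\,\ell^\top=O^*(\theta),\qquad Y^{++}=(I-b\ell^\top)^\top Y^+(I-b\ell^\top).
\]
For $|\xi|\leq1$, the vector $(I-b\ell^\top)\xi$ has component $O^*(\theta)$ along $v$, and component
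$-\theta^{-1}\xi_vw+O^*(1)$ in $v^\perp$. Substituting it in \eqref{block} yields
$\langle Y^{++}\xi,\xi\rangle=\xi_v^2/\kappa_w+O^*(\theta)$. Now take $p$ large.
\end{proof}

We realize these moves by short bursts of control. Fix a smooth function $\chi$ with compact support in $(0,1)$ and
$\int\chi^2=1$. Given $M\geq1$, we say that a player \emph{acts along $e$ with intensity $\gamma$} on $[a,a+\delta]$ if the
first column of his or her control matrix in regime $i_0$ is
\begin{equation}\label{burst}
\Big(\frac{\gamma}{M\delta}\Big)^{1/2}\chi\Big(\frac{s-a}{\delta}\Big)e,
\end{equation}
while the other columns and the opponent's matrix vanish. Over this interval,
$M\int S_k\,ds=\kappa\gamma ee^\top$ for some $\kappa\in[K^{-1},K]$.

A \emph{pulse} $(k,v,r,M)$ consists of $n$ consecutive intervals of backward time, each of length $\delta=r^{-q}$.
On the first $n-1$, player $k$ acts along the coordinate vectors $e\neq v$ with intensity $\theta^{-2}$.
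On the last, player $k'$ acts along $b$ with intensity $\theta^{-3}$. Here $\theta$ and $b$ are as in
Lemma \ref{twomoves}, with any fixed choice of $w\neq v$.

\begin{lemma}\label{pulse}
There is an integer $q\geq1$ with the following property for all large $r$ and all $M\geq1$. Suppose that at the start
of a pulse $(k,v,r,M)$,
\begin{equation}\label{window}
\|P\|\leq rM,\qquad X_1(i_0),X_2(i_0)\geq(M/r)I\quad\text{for both pairs.}
\end{equation}
Then the solution exists throughout the pulse. At its end, $\|P\|\leq(r+1)M$, and for each pair
\begin{equation}\label{deposit}
X_k(i_0)\geq\frac{M}{2K}ff^\top\quad\text{for some $f$ with }|f-v|\leq4K/r .
\end{equation}
\end{lemma}
\begin{proof}
Divide all unknowns by $M$. This replaces $S_k$ by $MS_k$ and preserves the bound on $F_k$. So we may assume $M=1$.
Exponents denoted by $c$ below may depend on $p$, but not on $q$.

Consider the ideal path, obtained by setting all $F_k$ equal to zero. Along it, the matrices of the regimes $i\neq i_0$ are
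constant. By \eqref{ideal}, the matrices of regime $i_0$ and their inverses are bounded by $r^c$.

During the first move, use as coordinates the matrices $(Z,\Xi)$ of both pairs in regime $i_0$, together with the matrices of the other
regimes. By Lemma \ref{move}, the true and the ideal equations differ only by terms containing $F_1,F_2$, and
the ideal right-hand side does not depend on the unknowns. For some $c$, these terms are bounded by $r^c$
within distance $r^{-c}$ of the ideal path. For $q$ large, a first-exit argument shows that the true solution
exists and stays within $nr^{c-q}$ of that path.

Near the ideal path, the change of coordinates, its inverse, and the map \eqref{ideal} have derivatives bounded by a power
of $r$. The same argument applies to the second move. The final error is therefore at most $r^{c-q}$ for some $c$, and we
choose $q\geq c+1$.

Lemma \ref{twomoves} now gives the bound on $\|P\|$. It also shows that $Y=X_k(i_0)$ satisfies
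$|Y-\kappa_w^{-1}vv^\top|\leq2/r$. Finally, $Y\geq0$ implies $Y\geq(v^\top Yv)ff^\top$ with $f=Yv/(v^\top Yv)$.
This is \eqref{deposit}.
\end{proof}

\begin{theorem}\label{main}
There are $C^\infty$ matrix functions $B_1,B_2$ on $[0,T]$, vanishing outside regime $i_0$ and never nonzero at the same time,
such that the following holds for every choice of the other data in $\mathcal D_K$.
\begin{itemize}
\item[(a)] The Riccati system has a solution on $(0,T]$. Along a sequence $t_\nu\downarrow0$, the smallest eigenvalues of
$P_k(t_\nu,i_0)$ and $\wt P_k(t_\nu,i_0)$, $k=1,2$, tend to infinity. In particular, there is no linear equilibrium.
\item[(b)] If $\alpha(0)=i_0$ and $x_0\neq0$, there is no sequentially rational plan.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: the coefficients.} For a large integer $\nu_0$ and $\nu=0,1,\dots$, put
\[
h_\nu=(\nu+\nu_0)^{-2},\qquad r_\nu=h_\nu^{-L-1},\qquad M_\nu=2^\nu .
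\]
Let $(k_\nu,v_\nu)$ run cyclically through the $2n$ choices of a player and a coordinate vector. In backward time,
\emph{period} $\nu$ consists of the pulse $(k_\nu,v_\nu,r_\nu,M_\nu)$ followed by a pause of length $h_\nu$, during which
$B_1=B_2=0$. The periods have total length $O(1/\nu_0)$. We place them after an initial pause, of length at least $T/2$,
so that their starting times $s_\nu$ increase to $T$.

By \eqref{burst}, each derivative of $B_k$ in period $\nu$ is bounded by $2^{-\nu/2}$ times a polynomial in $\nu$.
So $B_k$ extends smoothly to $s=T$, with value zero. We prove by induction that the solution exists up to $s_\nu$
and satisfies \eqref{window} there, with $(r,M)=(r_\nu,M_\nu)$. Below, $c$ denotes positive constants that do not depend
on $\nu$ or $\nu_0$.

\emph{Step 2: propagation of lower bounds.} Suppose that no control acts in regime $i$ on $[a,s]$. Variation of constants
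in \eqref{ric} gives
\begin{equation}\label{duhamel}
X_k(s,i)\geq\Phi_i(a,s)^\top X_k(a,i)\Phi_i(a,s)
+\sum_{j\neq i}\lambda_{ij}\int_a^s\Phi_i(u,s)^\top X_k(u,j)\Phi_i(u,s)\,du,
\end{equation}
where $\partial_s\Phi_i=\Phi_iA_*$ and $\Phi_i(u,u)=I$. The matrices $\Phi_i^{\pm1}$ are bounded, and
$\Phi_i(u,s)=I+O(s-u)$.

Say that $Y$ \emph{has mass $m$ along $v$ with error $\epsilon$} if $Y\geq mff^\top$ for some $f$ with $|f-v|\leq\epsilon$.
For $\epsilon\leq1$, the map $Y\mapsto\Phi_i(u,s)^\top Y\Phi_i(u,s)$ preserves the mass and adds $O(s-u)$ to the error.
By Jensen's inequality for $f\mapsto ff^\top$, integration adds up the masses and preserves a common bound on the error.

In the initial pause, apply \eqref{duhamel} successively to $i_0,i_{L-1},\dots,i_1$. Since
$\wt G_k(i_0)\geq G_k(i_0)\geq K^{-1}I$, we get
\begin{equation}\label{start}
X_k(s_0,i_0)\geq cI,\qquad X_k(s_0,i_1)\geq cI .
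\end{equation}
Moreover, $\|P(s_0)\|$ is bounded independently of $\nu_0$. So \eqref{window} holds at $s_0$ for large $\nu_0$.

\emph{Step 3: the induction.} Suppose that \eqref{window} holds at $s_0,\dots,s_\nu$. By Lemma \ref{pulse}, and because the
system is linear during the pause, the solution exists up to $s_{\nu+1}$. For large $\nu_0$,
\[
\|P(s_{\nu+1})\|\leq e^{K_1h_\nu}(r_\nu+2)M_\nu\leq2r_\nu M_\nu\leq r_{\nu+1}M_{\nu+1}.
\]

For the lower bound, fix a pair. At the end of pulse $\mu\leq\nu$, the matrix $X_{k_\mu}(i_0)$ has mass $M_\mu/(2K)$ along $v_\mu$.
Apply \eqref{duhamel} to $i_0,i_{L-1},\dots,i_1$ during pause $\mu$. At the end of this pause, $X_{k_\mu}(i_1)$ has mass
\[
\frac{(h_\mu/K)^{L-1}}{(L-1)!}\,\frac{M_\mu}{2K}
\]
along $v_\mu$. No control ever acts in regime $i_1$, so by \eqref{duhamel} this mass persists. The accumulated error is $O(1/\nu_0)$,
and we may assume that it is at most $1/(2\sqrt n)$.

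If $\nu\geq2n$, every player and coordinate vector occur together in one of the periods $\nu-2n,\dots,\nu-1$.
Thus, during pause $\nu$, for each $k$ and each coordinate vector $v$,
\[
X_k(i_1)\geq ch_\nu^{L-1}M_\nu f_vf_v^\top,\qquad|f_v-v|\leq1/(2\sqrt n).
\]
The matrix with columns $f_v$ is within $1/2$ of $I$, so $\sum_vf_vf_v^\top\geq I/4$. Averaging over $v$ gives
$X_k(i_1)\geq ch_\nu^{L-1}M_\nu I$ during pause $\nu$. For $\nu<2n$, the same bound follows from \eqref{start} and \eqref{duhamel}.

Finally, apply \eqref{duhamel} to regime $i_0$ during pause $\nu$, keeping only the term $j=i_1$. For large $\nu_0$,
\[
X_k(s_{\nu+1},i_0)\geq ch_\nu^LM_\nu I\geq2h_{\nu+1}^{L+1}M_\nu I=(M_{\nu+1}/r_{\nu+1})I .
\]
This closes the induction. Since $M_\nu/r_\nu\to\infty$, part (a) follows with $t_\nu=T-s_\nu$.

\emph{Step 4: arbitrary strategies.} Choose times $T=\tau_0>\tau_1>\cdots$, tending to zero, such that at most one player can act on each
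interval $[\tau_{l+1},\tau_l)$. For $t>0$ and a state process $x$, put
\begin{align*}
V_k(t)&=E\big[\langle P_k(t,\alpha(t))(x-\wh x),x-\wh x\rangle+\langle\wt P_k(t,\alpha(t))\wh x,\wh x\rangle\big],\\
u_k^*&=-N_k^{-1}B_k^\top[P_k(x-\wh x)+\wt P_k\wh x].
\end{align*}
If both players use $u^*$ on $[t,T]$, the remaining cost of player $k$ is $V_k(t)/2$.

Let $\Psi$ be sequentially rational. We claim that $\Psi(\tau_l,u)$ follows the feedback $u^*$ on $[\tau_l,T]$ for all $u$ and $l$.
This is trivial for $l=0$. Assume it for $l$, and suppose that $k'$ cannot act on $[\tau_{l+1},\tau_l)$.
For $v\in\mathcal U$ agreeing with $u$ before $\tau_{l+1}$, It\^o's formula and completion of squares give
\[
J_k(\Psi(\tau_l,v))=J^0+\frac12E\int_{\tau_{l+1}}^{\tau_l}\langle N_k(v_k-u_k^*),v_k-u_k^*\rangle dt .
\]
Here $J^0$ is the cost incurred before $\tau_{l+1}$ plus $V_k(\tau_{l+1})/2$, so it does not depend on $v$.
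The integral vanishes if $v$ follows the feedback. By sequential rationality it must therefore vanish for
$v=\Psi(\tau_{l+1},u)$, which satisfies $\Psi(\tau_l,v)=v$. This proves the claim.

The outcome $\bar u=\Psi(0,u)$ satisfies $\bar u=\Psi(\tau_l,\bar u)$ for all $l$. So it follows the feedback on $(0,T]$, and
\[
J_k(\bar u)\geq\frac12V_k(t_\nu)\geq\frac{M_\nu}{4r_\nu}E\big[|x(t_\nu)|^21_{\{\alpha(t_\nu)=i_0\}}\big].
\]
As $\bar u$ is square-integrable, $J_k(\bar u)$ is finite and the expectation tends to $|x_0|^2>0$. This contradicts
$M_\nu/r_\nu\to\infty$.
\end{proof}

\begin{theorem}\label{classification}
Fix $T>0$, the dimensions $n,m_1,m_2$, and the generator $\Lambda$. The following are equivalent.
\begin{itemize}
\item[(a)] Every game that satisfies (A1), (A2), and $C(t,i)=c(t,i)I$ has a linear equilibrium.
\item[(b)] Either $n=1$ or the chain has no cycle.
\end{itemize}
\end{theorem}
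\begin{proof}
Theorem \ref{exist} shows that (b) implies (a). If (b) fails, take $G_k=I$ and $N_k=I$, and let all other coefficients
except $B_1,B_2$ vanish. These data lie in $\mathcal D_K$ for large $K$, so Theorem \ref{main} shows that (a) fails.
\end{proof}

\begin{remark}
With $n=2$, $m_1=m_2=1$, and two regimes, the last game is the pension fund of the introduction.
Theorem \ref{main} is robust in all the data except $B_1,B_2$. This exception is unavoidable: if $n\leq m_1+m_2$ and the
control matrices are smooth with joint rank $n$, Theorem \ref{exist}(c) gives an equilibrium.
\end{remark}

\section{The problem with constant coefficients}\label{constsec}

The coefficients in \cite{LXZ} depend on the regime only. We now show that switching can destroy the linear equilibrium
in that setting too. The pulses are replaced by an asymptotically self-similar solution.

\begin{theorem}\label{constant}
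For every $T>0$ there is a game with constant coefficients, sixteen regimes, $n=7$, and $m_1=m_2=2$ that has no linear
equilibrium. It has no diffusion and no mean-field terms, $Q_k=I$, $N_k=I$, $G_k>0$, and only one player acts in each regime.
\end{theorem}

We first define the game, with parameters $\beta,\lambda>0$ to be chosen. Let
\[
A_0=e_2e_1^\top+e_3e_2^\top+e_4e_3^\top+e_6e_5^\top,\qquad B_0=(e_1,\beta e_5),\qquad S=B_0B_0^\top .
\]
These describe a chain of four integrators, a chain of two, and one frozen coordinate. ``Block diagonal'' will refer to the
blocks $\{1,2,3,4\}$, $\{5,6\}$, $\{7\}$. Let $\pi$ be the permutation $(1\,6\,2\,5)(3\,7)$, let $\Pi e_j=e_{\pi(j)}$, and let
\[
\mathcal G=\{\diag(\zeta,\zeta',\zeta\zeta',1,\zeta,\zeta',\zeta\zeta'):\ \zeta,\zeta'=\pm1\}.
\]
The regimes are $(l,g)\in\mathbb Z_4\times\mathcal G$. The chain jumps from $(l,g)$ to each $(l+1,g')$ at rate $\lambda/4$.
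The \emph{mover} is player 1 for even $l$, and player 2 for odd $l$. With $O=\Pi^lg$, the drift matrix is $O^\top A_0O$,
the mover's control matrix is $O^\top B_0$, and the other control matrix is zero.

We seek the mover's matrix in the form $O^\top UO$ and the other player's in the form $O^\top VO$, with $U,V$ block diagonal,
and we take $\wt P_k=P_k$. After conjugation by $O$, the coupling term involves the average of $g_l\Pi^\top V\Pi g_l$ over
$g_l\in\Pi^l\mathcal G\Pi^{-l}$, and the same average for $U$.

The matrix $\Pi^\top V\Pi$ has blocks $\{4,5,6,7\}$, $\{1,2\}$, $\{3\}$. Every power of $\pi$ maps each of these blocks into
$\{1,2,3,4\}$ or $\{4,5,6,7\}$. On each of these two sets, the diagonal entries define distinct characters of $\mathcal G$.
So the average removes all off-diagonal entries, and equals $\mathcal TV:=\diag(V_{\pi(j)\pi(j)})$.
The Riccati system reduces to
\begin{equation}\label{UV}
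\begin{aligned}
-\dot U&=A_0^\top U+UA_0-USU+I+\lambda(\mathcal TV-U),\\
-\dot V&=(A_0-SU)^\top V+V(A_0-SU)+I+\lambda(\mathcal TU-V).
\end{aligned}
\end{equation}

Let $a=(1,3,5,7,1,3,5)$, $b=(2,4,6,8,0,2,4)$, $E_1=\frac12\diag(a)$, and $E_2=\frac12\diag(b)$. For $\varepsilon>0$, put
\[
\tau=\varepsilon t,\qquad U=\tau^{-E_1}\bar U\tau^{-E_1},\qquad V=\tau^{-E_2}\bar V\tau^{-E_2}.
\]
Both exponent vectors increase by 2 along each chain, $a_1=a_5=1$, and $b-a$ is constant on each block. Hence the terms with
$A_0$ and $S$ keep their form. The coupling terms acquire the powers of $\tau$ given by
\[
(a_j+1-b_{\pi(j)})_j=(0,4,2,0,0,0,0),\qquad(b_j+1-a_{\pi(j)})_j=(0,4,2,2,0,0,0).
\]
The remaining terms acquire positive integer powers. With $\mathbb A_1=A_0-\varepsilon E_1$ and
$\mathbb A_2=A_0-\varepsilon E_2-S\bar U$, the system \eqref{UV} becomes
\begin{equation}\label{scaled}
\begin{aligned}
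-\varepsilon\tau\bar U_\tau&=\mathbb A_1^\top\bar U+\bar U\mathbb A_1-\bar US\bar U
+\lambda\diag(\bar V_{66},0,0,\bar V_{44},\bar V_{11},\bar V_{22},\bar V_{33})+\tau\rho_1,\\
-\varepsilon\tau\bar V_\tau&=\mathbb A_2^\top\bar V+\bar V\mathbb A_2
+\lambda\diag(\bar U_{66},0,0,0,\bar U_{11},\bar U_{22},\bar U_{33})+\tau\rho_2,
\end{aligned}
\end{equation}
where $\rho_1,\rho_2$ are polynomials in $(\bar U,\bar V,\tau)$.

\begin{lemma}\label{profile}
There are $\beta,\varepsilon,\lambda>0$ and positive definite block diagonal matrices $\bar U,\bar V$ at which the right-hand
sides of \eqref{scaled} vanish for $\tau=0$.
\end{lemma}
\begin{proof}
We use the standard fact that the algebraic Riccati equation of a controllable and observable system has a unique stabilizing
solution, which is positive definite and depends smoothly on the data \cite{LR}. For $\sigma\geq0$, define in turn:
\begin{itemize}
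\item $P$, the stabilizing solution of the first equation on the block $\{1,2,3,4\}$, with the coupling term replaced by
$\diag(\sigma,0,0,1)$;
\item $\Gamma$, the solution of the second equation on that block, with $\bar U=P$ and coupling term $e_1e_1^\top$;
\item $R$, the stabilizing solution of the first equation on $\{5,6\}$, with coupling term $\diag(c_1,c_2)$, where
$c_j=\Gamma_{jj}/\Gamma_{44}$;
\item $Z$, the solution of the second equation on $\{5,6\}$, with $\bar U=R$ and coupling term $\diag(P_{11},P_{22})$.
\end{itemize}
At $\varepsilon=0$, all four matrices are positive definite. For $\Gamma$, this holds because a trajectory of the chain with
$\xi_1\equiv0$ is polynomial in time, and so cannot decay unless it is zero. Hence, for $\sigma$ in a compact interval and small
$\varepsilon\geq0$, the four matrices are well defined, positive definite, and continuous.

Set $\lambda=(\Gamma_{44}R_{66})^{-1/2}$. Take $P,R$ as the first two blocks of $\bar U$, and $\lambda R_{66}\Gamma,\lambda Z$ as the first two
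blocks of $\bar V$. For $\varepsilon>0$, let $\bar U_{77}=\lambda\bar V_{33}/(5\varepsilon)$ and
$\bar V_{77}=\lambda\bar U_{33}/(4\varepsilon)$. All the equations then hold provided that $\lambda\bar V_{66}=\sigma$, that is,
\[
\varphi(\sigma,\beta,\varepsilon):=\sigma\Gamma_{44}R_{66}/Z_{66}=1 .
\]
Since $\varphi=0$ at $\sigma=0$, it suffices to find $\sigma,\beta$ with $\varphi(\sigma,\beta,0)>1$. Continuity in $\varepsilon$ and the
intermediate value theorem in $\sigma$ then finish the proof.

So let $\varepsilon=0$. The gains $g_1=\beta^2R_{55}$ and $g_2=\beta^2R_{56}$ satisfy $g_2=\beta\sqrt{c_2}$ and
$g_1^2=\beta^2c_1+2g_2$, and
\[
R_{66}=\frac{c_2g_1}{g_2},\qquad Z_{66}=P_{11}\frac{g_2}{2g_1}+P_{22}\frac{g_1^2+g_2}{2g_1g_2}.
\]
As $\beta\downarrow0$, we have $g_2\to0$ and $g_2/g_1^2\to1/2$. Differentiating the equation for $P$ shows that
$\Gamma=\partial_\sigma P$. Therefore
\begin{equation}\label{elasticity}
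\lim_{\beta\downarrow0}\varphi(\sigma,\beta,0)=\frac43\,\frac{\sigma\Gamma_{22}}{P_{22}}
=\frac43\,\frac{d\log P_{22}}{d\log\sigma}.
\end{equation}
Put $k_j=P_{1j}$. These are positive, being the coefficients of a stable characteristic polynomial. The entries of the equation
for $P$ include
\begin{gather*}
k_4^2=1,\qquad2P_{34}=k_3^2,\qquad P_{34}=k_2k_4,\qquad2P_{23}=k_2^2,\\
P_{23}+k_4=k_1k_3,\qquad P_{22}+k_3=k_1k_2,\qquad2k_2+\sigma=k_1^2 .
\end{gather*}
With $k_3=2z$, these give $k_2=2z^2$, $k_1=z^3+1/(2z)$, and
\[
\sigma=z^6-3z^2+\frac1{4z^2},\qquad P_{22}=2z^5-z .
\]
Positivity of $P_{22}$ forces $z^4>1/2$. So $z\to\infty$ as $\sigma\to\infty$, and $P_{22}\sim2\sigma^{5/6}$.
Since $5/6>3/4$, the right-hand side of \eqref{elasticity} exceeds one for some $\sigma$.
\end{proof}

The next lemma is a standard use of the Lyapunov--Perron method; see \cite{Coppel}.

\begin{lemma}\label{fuchs}
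Let $f$ be a polynomial map with $f(y_*,0)=0$. Then $\tau y_\tau=f(y,\tau)$ has a solution on some interval $(0,\tau_0]$ that tends
to $y_*$ as $\tau\downarrow0$.
\end{lemma}
\begin{proof}
Let $J=\partial_yf(y_*,0)$, and choose $\mu\in(0,1)$ that is not the real part of an eigenvalue of $J$. With $\tau=e^u$ and
$y=y_*+e^{\mu u}z$, the equation becomes $z_u=(J-\mu I)z+g(z,u)$. For $|z|\leq1$ and $u\leq0$, both $g$ and its Lipschitz constant
in $z$ are $O(e^{\mu u}+e^{(1-\mu)u})$. The matrix $J-\mu I$ is hyperbolic, so it has an integrable Green function $\mathcal K$ on the line.
For $u_0$ sufficiently negative, the map
\[
z\mapsto\int_{-\infty}^{u_0}\mathcal K(\cdot-u)\,g(z(u),u)\,du
\]
is a contraction of the unit ball of bounded continuous functions on $(-\infty,u_0]$. Its fixed point gives the solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{constant}]
By Lemmas \ref{profile} and \ref{fuchs}, the system \eqref{UV} has a positive definite solution on some interval $(0,t_0]$ with $t_0\leq T$.
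As $t\downarrow0$, the entries $U_{44}$ and $V_{44}$ have exact orders $t^{-7}$ and $t^{-8}$. In each regime, give the mover the terminal
weight $O^\top U(t_0)O$, and the other player $O^\top V(t_0)O$. The Riccati system is autonomous, so its solution blows up at time
$T-t_0\geq0$. Now apply Lemma \ref{equiv}.
\end{proof}

\section{The problem in dimension one}\label{scalarsec}

We finally drop (A2). Dimension one then remains safe without mean-field terms, but not with them.

\begin{theorem}\label{scalar}
Let $n=1$, let the coefficients be constant in time, and fix any chain and any $T>0$.
\begin{itemize}
\item[(a)] If $\wh A,\wh C,\wh Q_k,\wh G_k$ vanish, there is a unique linear equilibrium.
\item[(b)] For $m_1=m_2=1$, there is a nonempty open set of data, with all weights positive, for which there is no linear equilibrium.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Here $\wt P_k=P_k$. The follower's reply $\Theta_1$ to $\Theta_2=0$ is at least as good for him as zero. So
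$2B_1\Theta_1+(C+D_1\Theta_1)^2\leq C^2$. The leader may choose $\Theta_2=0$, and hence
\[
P_2'\leq(2A+C^2)P_2+Q_2+\Lambda P_2 .
\]
Thus $P_2$ is bounded. In the terms of the leader's minimization that depend on $\Theta_2$, the unknown $P_1$ enters only through
\[
P_1\wt N_1^{-1}D_1^\top=\frac{P_1N_1^{-1}D_1^\top}{1+P_1D_1N_1^{-1}D_1^\top},
\]
which is bounded for $P_1\geq0$. So $\Theta_2$ is bounded. Comparing the follower's gain with zero now gives a linear differential
inequality for $P_1$, so $P_1$ is bounded as well.

(b) Take as reference data, in every regime,
\[
dx=(u_1+u_2)(dt+dW),\qquad N_1=1,\quad N_2=\tfrac1{12},\quad G_k=Q_k=\wh Q_k=1 .
\]
Write $y=\wt P_1$ and $z=\wt P_2$. When $P_1=P_2=1$, the equilibrium gains are $\wt\Theta_2=v:=\frac34(y-2z)$ and
$\wt\Theta_1=-\frac12(v+y)$. They give $\wt H_k=\wt Q_k+q_k$, where
\begin{equation}\label{q}
q_1=\tfrac12v^2+yv-\tfrac12y^2,\qquad q_2=\tfrac14y^2-yz-\tfrac13v^2 .
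\end{equation}
On the cone $0\leq6z\leq y$ we have $v\geq y/2$, and so $q_1\geq y^2/8$. On the edge $y=6z$ we have $q_2=0$.

The equations for $P_1,P_2$ do not involve $\wh G_1,\wh G_2$. For data near the reference data, their solutions stay close to one on a
fixed short interval $[0,s_*]$ of backward time, with $s_*\leq T$. There, $\wt H_k$ is a quadratic polynomial in $(y,z)$ with bounded
coefficients, and its quadratic part is close to $q_k$. So there is $M$, independent of $\wh G_1,\wh G_2$, such that for $y\geq M$,
\[
\wt H_1\geq y^2/16\ \text{ on the cone},\qquad\wt H_1-6\wt H_2>0\ \text{ on the edge}.
\]
Suppose that $\wh G_2(i)>0$ and $\wt G_1(i)>\max\{M,16/s_*,6\wt G_2(i)\}$ for all $i$. These are open conditions.
The term $\Lambda\phi$ is nonnegative in a regime where $\phi$ is smallest. Apply this to $\phi=y-6z$ and $\phi=y$.
A first-exit argument shows that the solution stays in the cone, and that $m=\min_iy(i)$ satisfies $m'\geq m^2/16$ in the sense of
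Dini derivatives. Hence it blows up before time $s_*$.
\end{proof}

\begin{example}
The same computation shows that the equilibrium Riccati equation of \cite{LMW} need not be globally solvable in dimension two.
Take one regime, no mean-field terms, and
\[
dx_1=(u_1+u_2)dt,\qquad dx_2=(u_1+u_2)dW,
\]
with $Q_k=0$, $N_1=1$, $N_2=\frac1{12}$, $G_1=\diag(8,1)$, and $G_2=I$. Then $P_1=\diag(y,1)$ and $P_2=\diag(z,1)$, where
$(y',z')=(q_1,q_2)$ is given by \eqref{q}. The solution stays in the cone, and $y'\geq y^2/8$ with $y(0)=8$.
So there is no linear equilibrium for $T\geq1$.
\end{example}

\section{Concluding remarks}\label{conclusion}

The game of \cite{LXZ} always has an equilibrium with commitment. Without commitment, and within the class of
Theorem \ref{classification}, existence is guaranteed exactly when the state is scalar or the chain has no cycle.

Three questions remain. First, the classification uses time-dependent control matrices. For constant coefficients and drift controls
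we have treated one particular chain, and we do not know whether every cycle can cause blow-up. Second, the results of
Sections \ref{constsec} and \ref{scalarsec} exclude linear equilibria only. Third, we have not shown that the blow-up of
Section \ref{constsec} survives a perturbation of the terminal weights.

\begin{thebibliography}{99}

\bibitem{BH} T. Ba\c{s}ar and A. Haurie, Feedback equilibria in differential games with structural and modal uncertainties,
in \emph{Advances in Large Scale Systems}, Vol. 1, JAI Press, 1984, 163--201.

\bibitem{BCC} A. Bensoussan, S. Chen, A. Chutani, S. P. Sethi, C. C. Siu, and S. C. P. Yam, Feedback Stackelberg--Nash equilibria in
mixed leadership games with an application to cooperative advertising, \emph{SIAM J. Control Optim.} 57 (2019), 3413--3444.

\bibitem{Coppel} W. A. Coppel, \emph{Dichotomies in Stability Theory}, Lecture Notes in Mathematics 629, Springer, 1978.

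\bibitem{FJA} G. Freiling, G. Jank, and H. Abou-Kandil, On global existence of solutions to coupled matrix Riccati equations in
closed-loop Nash games, \emph{IEEE Trans. Automat. Control} 41 (1996), 264--269.

\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}, Oxford University Press, 1995.

\bibitem{LMW} Q. L\"u, B. Ma, and H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium
approach, arXiv:2604.22317, 2026.

\bibitem{LXZ} S. Lv, J. Xiong, and X. Zhang, Linear quadratic leader-follower stochastic differential games for mean-field switching
diffusions, \emph{Automatica} 154 (2023), 111072. Numbering follows arXiv:2208.00347.

\bibitem{NNY} S. L. Nguyen, D. T. Nguyen, and G. Yin, A stochastic maximum principle for switching diffusions using conditional
mean-fields with applications to control problems, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), 69.

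\bibitem{NYH} S. L. Nguyen, G. Yin, and T. A. Hoang, On laws of large numbers for systems with mean-field interactions and Markovian
switching, \emph{Stochastic Process. Appl.} 130 (2020), 262--296.

\bibitem{PC} G. P. Papavassilopoulos and J. B. Cruz, Jr., On the existence of solutions to coupled matrix Riccati differential equations
in linear quadratic Nash games, \emph{IEEE Trans. Automat. Control} 24 (1979), 127--129.

\bibitem{SC} M. Simaan and J. B. Cruz, Jr., Additional aspects of the Stackelberg strategy in nonzero-sum games,
\emph{J. Optim. Theory Appl.} 11 (1973), 613--626.

\bibitem{SH} A. W. Starr and Y. C. Ho, Nonzero-sum differential games, \emph{J. Optim. Theory Appl.} 3 (1969), 184--206.

\bibitem{SY} J. Sun and J. Yong, Linear-quadratic stochastic two-person nonzero-sum differential games: open-loop and closed-loop Nash
equilibria, \emph{Stochastic Process. Appl.} 129 (2019), 381--418.

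\bibitem{WLXZ} F. Wu, X. Li, J. Xiong, and X. Zhang, Stochastic linear-quadratic differential game with Markovian jumps in an infinite
horizon, arXiv:2408.12818, 2024.

\bibitem{Yong} J. Yong, A leader-follower stochastic linear quadratic differential game, \emph{SIAM J. Control Optim.} 41 (2002), 1015--1041.

\end{thebibliography}

\end{document}
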